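# A Short Proof of the Description of Multiple Knapsack Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the convex hull of the non-negative integer solutions of $m$ knapsack constraints in two variables with positive integer data. Agra and Constantino described this polygon completely and computed it in polynomial time. We give a short proof of their result, based on one observation. On the interval where a given constraint is the binding one, every vertex of the upper boundary is the leftmost or the rightmost feasible lattice point whose slack is smaller than some remainder of the Euclidean algorithm. If $N$ is the largest feasible value of the first variable, this yields $O(m\log(2+N/m))$ facets. They are computed with the same order of arithmetic operations when the constraints are irredundant and sorted by slope, and with $O(m\log m)$ more otherwise. We also recover the link between the facet coefficients, Hilbert bases and best approximations.

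**AMS Subject Classification:** 90C10

**Key Words:** integer hull, knapsack polygon, Euclidean algorithm

## 1. Introduction

The multiple knapsack set in two integer variables is
$$Y=\{(x,y)\in\mathbb N_0^2:\ a_ix+b_iy\le D_i,\ i=1,\dots,m\},$$
where all $a_i,b_i,D_i$ are positive integers. Let $Q$ be its convex hull. Agra and Constantino [1, Propositions 13–15 and Theorem 16] proved that, for irredundant constraints sorted by slope, the vertices of $Q$ in order, and hence its facets, can be found with
$$O\Big(m\sum_{i=1}^m\log\frac{D_i}{\min\{a_i,b_i\}}\Big)\tag{1}$$
arithmetic operations. (Each logarithm is read as at least 1.) The edge directions are drawn from Hilbert bases formed by best approximations of the ratios $b_i/a_i$. Their proof merges these bases into one list, shows that a greedy walk along the list visits exactly the vertices, and then shows that a faster walk skips none of them.

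Optimization over $Y$ was shown to be polynomial by Hirschberg and Wong [9] for $m=1$ and by Kannan [10] in general. From Kannan we take the division of the problem into strips, each governed by one constraint. Shevchenko [14] and Hayes and Larman [8] bounded the number of vertices of a knapsack polytope using the fact that a vertex is not the midpoint of two feasible points, and Cook, Hartmann, Kannan and McDiarmid [5] extended this to general polyhedra. We use the same fact. Weismantel [16] connected knapsack facets with Hilbert bases.

The closest algorithmic work is the following. Harvey [7] computes the integer hull of any rational polygon with $m$ sides in $O(m\log A)$ operations, where $A$ bounds the coefficients. Balza-Gomez, Moreau and Michelucci [3] and Charrier and Buzer [4] compute the hull of the lattice points under a segment in logarithmic time, and Roussillon [13] gives recurrences for the hull of a digital segment. Combined with Kannan's strips, the segment algorithms already improve on (1), so we claim no novelty for the running time.

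What we offer is a simpler proof. The methods above, as we know them, construct the hull one edge after another or through successive transformations of the instance. (Our account of [3], [4] and [7] is from memory, not from a line-by-line comparison.) Here each vertex is located independently of the others, by comparing its slack with the Euclidean remainders. The argument needs no induction along the boundary, no intermediate convergents, and no interaction between the continued fractions of different constraints. Its core is Lemma 1 and Proposition 2, and we have not seen the latter stated before. We replace the algorithm of [1] by a different one with the same output. The lifting procedures and experiments of [1] are a separate matter and are not treated.

In Section 2 we study one constraint on a strip. In Section 3 we assemble the strips and prove the main theorem. In Section 4 we identify the facet coefficients. Throughout, the operations counted are addition, subtraction, multiplication, integer division and comparison.

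## 2. Euclidean Remainders and Lattice Bands

Fix positive integers $a,b,D$ and integers $l\le r$. The *slack* of a point $z=(x,y)$ is $s(z)=D-ax-by$, and the *strip* is the region $l\le x\le r$. Let $X$ be the set of lattice points of the strip with non-negative slack. No sign condition is imposed on $y$ in this section.

We write the extended Euclidean algorithm in vector form. Start with $w_{-1}=(1,0)$ and $w_0=(0,1)$, and let $\delta_j$ be the value of $ax+by$ at $w_j$. For $j\ge0$, as long as $\delta_j>0$, put
$$w_{j+1}=w_{j-1}-c_jw_j,\qquad c_j=\lfloor\delta_{j-1}/\delta_j\rfloor .$$
Then $b=\delta_0>\delta_1>\cdots\ge0$ are the remainders, and each pair $w_j,w_{j+1}$ is a basis of $\mathbb Z^2$. The abscissa of $w_j$ is $(-1)^{j-1}q_j$, where $q_0=0$, $q_1=1$ and $q_{j+1}=q_{j-1}+c_jq_j$. Since $c_j\ge1$ for $j\ge1$, we have
$$q_{j+1}\ge q_j,\qquad q_{j+2}\ge2q_j .\tag{2}$$

For each $j\ge 0$ with $\delta_j>0$ define the *band*
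$$B_j=\{z\in\mathbb Z^2:\ 0\le s(z)<\delta_j\}.$$
The band $B_0$ consists of the highest point of non-negative slack in each column, and $B_0\supseteq B_1\supseteq\cdots$. The *ends* of $B_j$ are its leftmost and rightmost points in the strip, if it has any points there.

**Algorithm Ends**

For $j=0,1,2,\dots$ do *stage* $j$:

(a) Compute $w_{j+1}$ and record the ends of $B_j$.

(b) If $\delta_{j+1}=0$ or $q_{j+1}>r-l$, stop.

Part (i) of the next lemma is a form of the classical best approximation property of convergents, familiar from the three gap theorem [15]. We prove it directly.

**Lemma 1.** *Let $j\ge0$ and $\delta_j>0$.*

*(i) The abscissae of two distinct points of $B_j$ differ by at least $q_{j+1}$.*

*(ii) Given $w_j$ and $w_{j+1}$, the ends of $B_j$ can be found, or shown not to exist, with $O(1)$ operations.*

*Proof.* The lattice point $tw_{j+1}+hw_j$ has slack $D-t\delta_{j+1}-h\delta_j$. It therefore lies in $B_j$ exactly when $h=\lfloor\eta(t)\rfloor$, where $\eta(t)=(D-t\delta_{j+1})/\delta_j$. So $B_j$ has one point for each $t\in\mathbb Z$, and its abscissa is $(-1)^j\xi(t)$ with
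$$\xi(t)=tq_{j+1}-\lfloor\eta(t)\rfloor q_j .$$
As $\eta$ is non-increasing, $\xi(t+1)-\xi(t)\ge q_{j+1}$. This is (i).

Dropping the floor gives an affine function $\lambda(t)=tq_{j+1}-\eta(t)q_j$ of slope at least $q_{j+1}$. By (2), $0\le\xi(t)-\lambda(t)<q_{j+1}$, and so
$$\lambda(t)\le\xi(t)<\lambda(t+1).$$
Given a number $\theta$, put $\tau=\lfloor\lambda^{-1}(\theta)\rfloor$. Then $\xi(t)<\theta$ for $t<\tau$ and $\xi(t)>\theta$ for $t>\tau$, and only $\xi(\tau)$ remains to be compared with $\theta$. Doing this for $\theta=(-1)^jl$ and $\theta=(-1)^jr$ gives the interval of those $t$ whose point lies in the strip. Its first and last elements give the ends. □

**Proposition 2.** *If $v\in X$ is not the midpoint of two distinct points of $X$, then Algorithm Ends records $v$.*

*Proof.* We have $v\in B_0$, since otherwise $v\pm(0,1)\in X$. Let $j$ be the last executed stage with $v\in B_j$, and suppose that $v$ is not an end of $B_j$. Then $B_j$ has points in the strip on both sides of $v$. By Lemma 1(i), both points $v\pm w_{j+1}$ lie in the strip.

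In particular $q_{j+1}\le r-l$. So either $\delta_{j+1}=0$, or stage $j+1$ is executed and $v\notin B_{j+1}$. In both cases $s(v)\ge\delta_{j+1}$. Hence $v\pm w_{j+1}\in X$, a contradiction. □

**Lemma 3.** *Let $n=r-l+1$. Algorithm Ends has at most $3+2\log_2n$ stages, and the recorded points can be listed from left to right with a total of $O(1+\log n)$ operations.*

*Proof.* If stage $j\ge1$ is executed, then $2^{(j-2)/2}\le q_j<n$ by (2) and the stopping rule. This bounds the number of stages, and each costs $O(1)$ by Lemma 1(ii). The bands are nested. Hence the left ends by increasing $j$, followed by the right ends by decreasing $j$, are already in order. Repeated points are adjacent in this list and are dropped. □

## 3. The Polygon of Several Constraints

Put $N=\min_i\lfloor D_i/a_i\rfloor$ and $H=\min_i\lfloor D_i/b_i\rfloor$. If $N=0$ or $H=0$, then $Q=[0,N]\times[0,H]$ is a segment or a point. From now on we assume $N,H\ge1$.

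The lower boundary of $Q$ is the segment from $(0,0)$ to $(N,0)$. Call $v\in Y$ an *upper vertex* if it is the unique maximizer over $Y$ of $\pi x+y$ for some real $\pi$. The vertices of $Q$ are $(0,0)$, $(N,0)$ and the upper vertices.

Let $f_i(x)=(D_i-a_ix)/b_i$ and $f=\min_if_i$. Split $\{0,\dots,N\}$ into intervals $I_1,\dots,I_m$, some possibly empty, such that $f=f_i$ on $I_i$. Following [1], one may assume that no constraint is redundant for the linear relaxation and that the ratios $b_i/a_i$ are sorted. The breakpoints of $f$ are then the intersections of consecutive lines, and the splitting costs $O(m)$. Without this assumption it is a half-plane intersection and costs $O(m\log m)$ [12].

**Algorithm Hull**

(a) For each non-empty $I_i$, from left to right, run Algorithm Ends on constraint $i$ with $l=\min I_i$ and $r=\max I_i$. Concatenate the ordered lists.

(b) Push the points on a stack in this order. Before pushing $z$, pop the top point as long as it has a predecessor and lies on or below the segment from that predecessor to $z$.

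(c) Push $(N,0)$ unless it is already on top. Output the stack from top to bottom.

Step (b) is the standard scan which returns, in linear time, the vertices of the upper hull of a list of points with increasing abscissae [2].

**Example 4.** Take the constraints $8x+15y\le202$ and $4x+27y\le302$ of [1, Example 5]. Here $I_1=\{6,\dots,25\}$ and $I_2=\{0,\dots,5\}$.

| constraint | $j$ | $\delta_j$ | $q_{j+1}$ | ends of $B_j$ |
|---|---|---|---|---|
| 2 | 0 | 27 | 1 | $(0,11),\ (5,10)$ |
| 2 | 1 | 4 | 6 | $(1,11)$ |
| 1 | 0 | 15 | 1 | $(6,10),\ (25,0)$ |
| 1 | 1 | 8 | 1 | $(6,10),\ (25,0)$ |
| 1 | 2 | 7 | 2 | $(6,10),\ (25,0)$ |
| 1 | 3 | 1 | 15 | $(14,6)$ |

The scan discards $(5,10)$, and the output is $(25,0),(14,6),(6,10),(1,11),(0,11)$. The corresponding facets are $6x+11y\le150$, $x+2y\le26$, $x+5y\le56$ and $y\le11$.

**Proposition 5.** *Algorithm Hull outputs exactly the vertices of $Q$ other than the origin, in counterclockwise order from $(N,0)$ to $(0,H)$.*

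*Proof.* Every point listed in (a) has the form $(x,\lfloor f(x)\rfloor)$ with $0\le x\le N$, and so belongs to $Y$.

Let $v$ be an upper vertex, the unique maximizer of $\pi x+y$ over $Y$. Let $I_i$ contain its abscissa, and let $X$ be the set of Section 2 for constraint $i$ and this interval. Then $v\in X$. A point $(x,y)\in X$ satisfies $y\le f(x)$. Thus either it belongs to $Y$, or $y<0$ and it has a smaller value than $(x,0)\in Y$. So $v$ is also the unique maximizer over $X$, and is not the midpoint of two distinct points of $X$. By Proposition 2 it is listed.

The list is therefore a subset of $Y$ containing all upper vertices. These are exactly the points that survive (b), and (c) supplies $(N,0)$ if it is missing. □

**Theorem 6.** *Let all $a_i,b_i,D_i$ be positive integers, let $N,H\ge1$, and put $L=m\log_2(2+N/m)$. Let $(x_1,y_1),\dots,(x_K,y_K)$ be the output of Algorithm Hull.*

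*(i) The polygon $Q$ is described by $x\ge0$, $y\ge0$ and*
$$(y_{t+1}-y_t)\,x+(x_t-x_{t+1})\,y\le x_ty_{t+1}-x_{t+1}y_t,\qquad t=1,\dots,K-1,\tag{3}$$
*and each of these inequalities defines a facet.*

*(ii) $K=O(L)$.*

*(iii) The description is computed with $O(L)$ operations if the constraints are irredundant and sorted by $b_i/a_i$, and with $O(L+m\log m)$ operations in general. All numbers involved have bit length at most proportional to that of the largest input number.*

*Proof.* By Proposition 5, the edges of $Q$ are the two edges on the axes and the segments joining consecutive output points. The latter give (3), which proves (i).

By Lemma 3, both the length of the list and the cost of (a) are $O\big(\sum_i\log_2(2+|I_i|)\big)$. Since $\sum_i|I_i|=N+1$, concavity of the logarithm makes this $O(L)$. Steps (b) and (c) are linear in the length of the list. Adding the cost of the splitting gives (ii) and the operation counts.

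Finally, the entries of the vectors $w_j$ for constraint $i$ are at most $\max\{a_i,b_i\}$ in absolute value, as always in the extended Euclidean algorithm. Every other number is obtained from these entries and the input by a bounded number of operations. □

**Remark 7.** Since $N\le D_i/a_i$ for every $i$, we have $L\le\sum_i\log_2(2+D_i/a_i)$. Under the assumptions of [1], Theorem 6 thus gives the bound (1) without its leading factor $m$. The general bound $O(L+m\log m)$ is also within (1).

## 4. Facet Coefficients and Hilbert Bases

Theorem 6 did not use Hilbert bases. We now show directly that the facet coefficients have the form found in [1].

The rays through the vectors $(b_i,a_i)$ divide the first quadrant into closed cones, which we call *slope cones*. The minimal Hilbert basis of such a cone consists of its non-zero integer vectors that are not the sum of two non-zero integer vectors of the cone.

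Write a facet (3) as $\alpha x+\beta y\le\gamma$ with $\alpha,\beta$ coprime integers. They are non-negative, because decreasing a coordinate towards zero preserves feasibility. The endpoints of the facet are lattice points, so it contains two points $p$ and $p+(-\beta,\alpha)$ of $Y$. The next proof is the usual argument that a Graver basis contains all edge directions (see [11]).

**Proposition 8.** *The vector $(\beta,\alpha)$ belongs to the minimal Hilbert basis of every slope cone containing it.*

*Proof.* Suppose that $(\beta,\alpha)=(c,d)+(c',d')$ with non-zero integer summands in one slope cone. Put $u=(-c,d)$ and $u'=(-c',d')$. None of the forms $x$, $y$, $a_ix+b_iy$ takes strictly opposite signs at $u$ and $u'$. So the values of each form at $p+u$ and $p+u'$ lie between its values at $p$ and $p+u+u'$. Hence $p+u$ and $p+u'$ belong to $Y$.

Their midpoint lies on the facet, so both of them do. Then $u$ and $u'$ are positive integer multiples of the primitive vector $(-\beta,\alpha)$, which is also their sum. This is impossible. □

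Put $\rho_i=b_i/a_i$. A reduced fraction $\beta/\alpha$ is a *best lower or upper approximation* of $\rho$ if no other fraction with denominator at most $\alpha$ lies in the closed interval between $\beta/\alpha$ and $\rho$.

**Corollary 9.** *If $\alpha\ge2$, then $\beta/\alpha$ is a best lower or upper approximation of some $\rho_i$. If $\alpha=1$, then $\lfloor\min_i\rho_i\rfloor\le\beta\le\lceil\max_i\rho_i\rceil$. If $\alpha=0$, then $\beta=1$.*

*Proof.* Let $\alpha\ge2$, and let $c/d<\beta/\alpha<c'/d'$ be the neighbours of $\beta/\alpha$ among the reduced fractions with denominator at most $\alpha$. The mediant property of Farey sequences [6, Chapter III] gives $(\beta,\alpha)=(c,d)+(c',d')$. By Proposition 8 the summands do not lie in one slope cone. So some $\rho_i$ lies strictly between $c/d$ and $c'/d'$, which is the first claim.

Let $\alpha=1$. If $\beta-1\ge\max_i\rho_i$, then $(\beta-1,1)$ and $(1,0)$ lie in one slope cone, contrary to Proposition 8. If $\beta+1\le\min_i\rho_i$, then $a_i\le b_i-a_i\beta$ for all $i$. In that case $p+(-\beta,1)\in Y$ implies $p+(1,0)\in Y$, and this point violates the facet inequality. The case $\alpha=0$ follows from coprimality. □

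## 5. Conclusions

The description of the two-variable multiple knapsack polygon follows from a single comparison. Suppose the slack of a point lies between two consecutive Euclidean remainders. The smaller remainder supplies a step that the point can take in both directions without violating the constraint. The larger one defines a band whose points are at least that step apart horizontally. A vertex must therefore be an end of the band. The nesting of the bands orders the vertices, and the growth of the steps bounds their number.

## References

[1] A. Agra, M. Constantino, On the multiple integer knapsack polyhedra, *International Journal of Pure and Applied Mathematics*, **25**, No. 4 (2005), 567-585.

[2] A.M. Andrew, Another efficient algorithm for convex hulls in two dimensions, *Information Processing Letters*, **9** (1979), 216-219.

[3] H. Balza-Gomez, J.-M. Moreau, D. Michelucci, Convex hull of grid points below a line or a convex curve, In: *Discrete Geometry for Computer Imagery*, LNCS **1568**, Springer (1999), 361-374.

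[4] E. Charrier, L. Buzer, Approximating a real number by a rational number with a limited denominator: a geometric approach, *Discrete Applied Mathematics*, **157** (2009), 3473-3484.

[5] W. Cook, M. Hartmann, R. Kannan, C. McDiarmid, On integer points in polyhedra, *Combinatorica*, **12** (1992), 27-37.

[6] G.H. Hardy, E.M. Wright, *An Introduction to the Theory of Numbers*, 5th edition, Oxford University Press (1979).

[7] W. Harvey, Computing two-dimensional integer hulls, *SIAM Journal on Computing*, **28** (1999), 2285-2299.

[8] A.C. Hayes, D.G. Larman, The vertices of the knapsack polytope, *Discrete Applied Mathematics*, **6** (1983), 135-138.

[9] D.S. Hirschberg, C.K. Wong, A polynomial-time algorithm for the knapsack problem with two variables, *Journal of the ACM*, **23** (1976), 147-154.

[10] R. Kannan, A polynomial algorithm for the two-variable integer programming problem, *Journal of the ACM*, **27** (1980), 118-122.

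[11] S. Onn, *Nonlinear Discrete Optimization*, European Mathematical Society (2010).

[12] F.P. Preparata, M.I. Shamos, *Computational Geometry: An Introduction*, Springer (1985).

[13] T. Roussillon, An arithmetical characterization of the convex hull of digital straight segments, In: *Discrete Geometry for Computer Imagery*, LNCS **8668**, Springer (2014).

[14] V.N. Shevchenko, On the number of extreme points in integer programming, *Kibernetika*, No. 2 (1981), 133-134.

[15] N.B. Slater, Gaps and steps for the sequence $n\theta$ mod 1, *Proceedings of the Cambridge Philosophical Society*, **63** (1967), 1115-1123.

[16] R. Weismantel, Hilbert bases and the facets of special knapsack polytopes, *Mathematics of Operations Research*, **21** (1996), 886-904.
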